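# Sharp Logarithmic Rates for Linearly Solvable Stochastic Control Lyapunov Functions at Degenerate Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, Horowitz and Burdick compute stochastic control Lyapunov functions by enclosing the solution of a linear Hamilton-Jacobi-Bellman equation between two polynomials of degree $d$. They leave open whether the uniform gap between these polynomials tends to zero. We show that their coordinate monotonicity constraints can prevent convergence, and we analyze the hierarchy without them. Assume that it is feasible at some degree, that the state cost is a positive definite sum of squares, that the exit cost is a positive constant, and that the noise is transversal to a smooth boundary. Suppose that the drift and noise vanish at the origin to orders at least $s+1$ and $s/2+1$, with $s$ even, and that the state cost is at least $c|x|^{s+2k+2}$. Then the gap is $O((\log d)^{-1/k})$ for integers $k\ge1$, and it decays algebraically for $k=0$. For every even $s\ge2$ and every $k\ge1$, an explicit planar system attains the logarithmic rate. On that system the best $\Lambda$-Lipschitz feedback has worst-case excess cost of exact order $(\log\Lambda)^{-2/k}$, and the controllers of the hierarchy achieve this order.

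## 1. Introduction

A hierarchy of convex programs is useful for controller design to the extent that a higher degree buys a better guarantee. For *linearly solvable* stochastic systems, a logarithmic transformation makes the Hamilton-Jacobi-Bellman (HJB) equation linear [6, 11, 22]. Building on [9], Leong, Horowitz and Burdick [14] use sum of squares (SOS) programming to find a polynomial subsolution and supersolution of this equation. The subsolution gives a stochastic control Lyapunov function (SCLF), and the gap between the two polynomials bounds the suboptimality of its controller. They prove that the gap does not increase with the degree. They give no convergence theorem, and they name the SOS restriction as the possible obstacle.

Rates are known for related hierarchies. For discounted deterministic control, Korda, Henrion and Jones [12] obtained an integrated error of order $1/\log\log d$. Schlosser, Tacchi and Lazarev [19] improved this to $1/\log d$, and to an algebraic rate under further conditions. Algebraic rates are also known for exit problems of nondegenerate diffusions [18, 19], for the hierarchy of [7]. These arguments perturb an approximate solution until it is strictly feasible. In a stabilization problem every coefficient of the equation vanishes at the equilibrium, so no strictly feasible point exists.

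On the side of lower bounds, Stengle [21] and Henrion and Safey El Din [8] give algebraically slow examples in static optimization. Zhao, Zhao and Gan [24] prove that polynomial Lyapunov functions can need exponential degree along a family of deterministic systems with worsening conditioning. We know of no earlier matching bounds, in terms of accuracy, for a fixed stochastic stabilization problem.

This paper proves such bounds for the hierarchy of [14] with its monotonicity constraints removed. Those constraints are unnecessary for stability, and they can keep the gap away from zero. Under Assumption 3.2, feasibility at one degree implies convergence at an explicit rate (Theorem 4.2). No regularity of the value function is assumed, and the noise may be degenerate in the interior.

The rate is attained by a family of planar systems, the simplest of which is

$$
\begin{aligned}
dx&=-2x^5\,dt+x^3(u_1\,dt+d\omega_1),\\
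dy&=(x^2-6y^2)y\,dt+y^2(u_2\,dt+d\omega_2),
\end{aligned}
$$

on the unit disc with state cost $x^6+y^6$. Here a gap of $\epsilon$ requires degree $e^{\Theta(1/\epsilon)}$. The lower bound holds for arbitrary polynomial approximations, so stronger positivity certificates cannot help. Moreover, a Lipschitz feedback that is within $\epsilon$ of optimal from every state must have Lipschitz constant at least $e^{c/\sqrt\epsilon}$ for small $\epsilon$, however it is designed.

Several ideas come from earlier work. The upper bound evolves sub- and supersolutions monotonically, as in Sattinger [17]. Finite-time flow estimates and polynomial approximation with a weight at the equilibrium appear in the converse Lyapunov theorems of Peet and Papachristodoulou [15, 16]. The example uses the delay of a dynamic pitchfork bifurcation [4]. A decaying state that drives the growth of another also underlies the counterexample of Ahmadi, Krstic and Parrilo [1]. The feedback lower bound combines the relative entropy form of the cost [5] with the two-point method of statistics [23].

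Section 2 collects background, and Section 3 states the SOS program. Section 4 proves the upper bounds. Section 5 presents the example and the lower bounds, and Section 6 concludes.

## 2. Backgrounds

### 2.1. Notation

The letters $c,C$ denote positive constants that depend only on the control problem and may change from line to line. We write $A\asymp A'$ when $cA'\le A\le CA'$.

The domain is a compact set $\Omega=\{g\ge0\}\subset\mathbb R^n$, where $n\ge2$, $g$ is a polynomial, $g(0)>0$, and $\nabla g\ne0$ on $\partial\Omega=\{g=0\}$. The supremum norm on $\Omega$ is $\|\cdot\|_\infty$.

### 2.2. Linear HJB Equation

Consider the system

$$
dX_t=f(X_t)\,dt+B(X_t)(u_t\,dt+d\omega_t), \tag{2.1}
$$

where $f$ and $B$ are polynomial and vanish at the origin, and $\omega$ is a standard Brownian motion. Let $\tau$ be the hitting time of $\partial\Omega$. The cost from $X_0=x$ is

$$
J(x,u)=\mathbb E\left[\int_0^\tau\Big(q(X_t)+\tfrac12|u_t|^2\Big)dt+\phi\,\mathbf 1_{\tau<\infty}\right].
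$$

The polynomial $q$ is positive definite on $\Omega$, and $\phi>0$ is a constant. Put $\psi=e^{-\phi}$. The general noise condition of [14] leads to the same SOS program after the costs are divided by $\lambda$ and the covariance is absorbed into $B$.

Define

$$
\mathcal Lh=f^T\nabla h+\tfrac12\operatorname{Tr}(BB^T\nabla^2h),\qquad \mathcal Ah=qh-\mathcal Lh .
$$

The linear HJB equation is $\mathcal A\Psi=0$, with $\Psi=\psi$ on $\partial\Omega$ and $\Psi(0)=1$. We use its probabilistic solution. For the uncontrolled process, let $D_t=\exp(-\int_0^tq(X_r)dr)$ and

$$
\Psi^*(x)=\mathbb E\big[\psi D_\tau\mathbf 1_{\tau<\infty}+D_\infty\mathbf 1_{\tau=\infty}\big],\qquad V^*=-\log\Psi^*. \tag{2.2}
$$

These are the *desirability function* and the value function. By the Markov property, $D_{t\wedge\tau}\Psi^*(X_{t\wedge\tau})$ is a martingale. When $\Psi^*>0$, the worst-case excess cost of a Lipschitz feedback $u$ is

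$$
\mathcal R(u)=\sup_{x\in\Omega}\big(J(x,u)-V^*(x)\big).
$$

### 2.3. SOS Programming and Polynomial Approximation

Let $P_d$ be the set of polynomials $s_0+s_1g$, where $s_0,s_1$ are SOS of degree at most $d$. Define $P_d^\partial$ in the same way, but with $s_1$ an arbitrary polynomial of degree at most $d$. The preordering $P=\bigcup_dP_d$ is closed under sums and products, and it is Archimedean by Schmüdgen's theorem [20].

Fix a sufficiently large cube $K$ centered at the origin. The first result below is the theorem of Baldi and Mourrain, applied after rescaling to the generators $g$ and $(g,-g)$.

**Theorem 2.1** ([3, Thm. 1.7]). *Let $p$ have degree at most $N\ge1$, and let $p\ge\mu>0$ on $\Omega$ (respectively, on $\partial\Omega$). Then $p\in P_d$ (respectively, $p\in P^\partial_d$) whenever $d\ge C(N\sup_K|p|/\mu)^C$.*

**Theorem 2.2** ([2]). *Let $G\in C^3(\mathbb R^n)$ be supported in $K$. For each $N\ge3$ there is a polynomial $p$ of degree at most $N$ with $\|G-p\|_{C^2(K)}\le C\|G\|_{C^3}/N$.*

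## 3. SOS Relaxation of the HJB PDE

### 3.1. SOS Program

Let $\epsilon_d$ be the infimum of $\epsilon$ over polynomials $\Psi_l,\Psi_u$ of degree at most $d$ such that

$$
\begin{gathered}
-\mathcal A\Psi_l,\quad \mathcal A\Psi_u,\quad \epsilon-(\Psi_u-\Psi_l)\ \in P_d,\\
\Psi_l,\quad\psi-\Psi_l,\quad\Psi_u-\psi\ \in P_d^\partial,\\
\Psi_l(0)=1\le\Psi_u(0).
\end{gathered} \tag{3.1}
$$

The last line treats the origin as a boundary point of zero cost, as in [14]. The program of [14] also requires SOS certificates for

$$
\partial_i\Psi_l\le0\ \text{ on }\Omega\cap\{x_i\ge0\},\qquad \partial_i\Psi_l\ge0\ \text{ on }\Omega\cap\{x_i\le0\}. \tag{3.2}
$$

Adding constraints can only increase the gap, so our lower bounds apply to both programs.

The enclosure property is proved in [14] by the maximum principle. We give a direct argument that accounts for the degeneracy at the origin.

**Proposition 3.1.** *Every feasible point of (3.1) satisfies $\Psi_l\le\Psi^*\le\Psi_u$ on $\Omega$.*

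*Proof.* The process $D_{t\wedge\tau}\Psi_l(X_{t\wedge\tau})$ is a bounded submartingale, so it converges. On $\{\tau<\infty\}$ the limit is at most $\psi D_\tau$. On $\{\tau=\infty,\ D_\infty=0\}$ it is zero. On $\{\tau=\infty,\ D_\infty>0\}$ we have $\liminf|X_t|=0$, so the limit is $D_\infty\Psi_l(0)=D_\infty$. Taking expectations gives $\Psi_l\le\Psi^*$. The argument for $\Psi_u$ is symmetric. ∎

### 3.2. Problem Class

**Assumption 3.2.** In addition to the setting of Section 2:

1. $B^T\nabla g\ne0$ on $\partial\Omega$;
2. $q\in P$, which holds for example if $q$ is SOS;
3. program (3.1) is feasible for some $d$.

**Definition 3.3.** Let $s\ge0$ be even, let $k\ge0$ be an integer, and put $m=s+2k+2$. A problem has *type* $(s,k)$ if

$$
|f(x)|\le C|x|^{s+1},\qquad |B(x)|\le C|x|^{s/2+1},\qquad q(x)\ge c|x|^m\qquad\text{on }\Omega .
$$

By the Łojasiewicz inequality, every problem has type $(0,k)$ for some $k$. A positive definite quadratic cost gives type $(0,0)$.

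## 4. Analysis

Throughout this section, Assumption 3.2 holds and the problem has type $(s,k)$. We first construct smooth sub- and supersolutions with a small gap. We then replace them by polynomials with SOS certificates, and finally bound the cost of the controller.

### 4.1. Smooth Approximations of the Desirability Function

Fix one feasible lower function $\Psi_l^0$ and set

$$
W=1-\Psi_l^0,\qquad h_+=1,\qquad h_-=1-2W .
$$

Then $\mathcal AW-q=-\mathcal A\Psi_l^0\in P$, and $W\ge1-\psi$ on $\partial\Omega$. Proposition 3.1 gives $W\ge0$ on $\Omega$. Since $W(0)=0$, it follows that $W=O(|x|^2)$. The inequality $(1-W)q\le-\mathcal LW$ then gives $q=O(|x|^{s+2})$.

By continuity, $\Omega$ has an open neighborhood $O\subset K$ such that

$$
0\le W\le C|x|^2,\qquad \mathcal AW\ge\tfrac34q\ge c|x|^m\quad\text{on }\overline O,\qquad h_-<\psi\quad\text{on }\overline O\setminus\Omega . \tag{4.1}
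$$

In particular, $\pm\mathcal Ah_\pm\ge q/2$ on $\overline O$. Fix $\chi\in C_c^\infty(O)$ with values in $[0,1]$ and $\chi=1$ near $\Omega$.

For small $\delta>0$, put $T=\delta^{-k}$ if $k\ge1$. If $k=0$, let $T$ be a sufficiently large constant multiple of $\log(1/\delta)$. In both cases $1/\delta\le e^T$.

**Lemma 4.1.** *For all small $\delta$ there are functions $v_\pm\in C^3(O)$ such that*

1. *$v_\pm=h_\pm$ for $|x|\le\sqrt\delta$, and $\pm\mathcal Av_\pm\ge0$ on $\Omega$;*
2. *$|v_+-v_-|\le C\delta$ on $\Omega$;*
3. *$|v_\pm-\psi|\le C\delta$ on $\partial\Omega$;*
4. *$\|v_\pm\|_{C^3(O)}\le e^{CT}$.*

*Proof.* We speed up the diffusion by the factor $|x|^{-s}$, freeze it near the origin, and replace the boundary by fast killing.

Choose a smooth $\nu:[0,\infty)\to[0,1]$ that vanishes exactly on $[0,1]$ and equals one on $[2,\infty)$. Define

$$
\zeta(x)=\chi(x)\,\nu(|x|/\sqrt\delta)\,|x|^{-s/2},\qquad \kappa(x)=\delta^{-60}\max\{-g(x),0\}^5 .
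$$

For $x\in O$, let

$$
dZ_t=(\zeta^2f)(Z_t)\,dt+(\zeta B)(Z_t)\,d\omega_t,\qquad Z_0=x .
$$

This process stays in $\overline O$. Put $\widetilde D_t=\exp(-\int_0^t(\zeta^2q+\kappa)(Z_r)dr)\le1$ and

$$
v_\pm(t,x)=\mathbb E\left[\widetilde D_th_\pm(Z_t)+\psi\int_0^t\widetilde D_r\kappa(Z_r)\,dr\right].
$$

The required functions are $v_\pm(T,\cdot)$.

*Derivative bounds.* We have $\zeta\le|x|^{-s/2}$ and $|\nabla\zeta|\le C|x|^{-s/2-1}$. Since $f$ and $B$ are polynomials, the type condition also gives $|\nabla f|\le C|x|^s$ and $|\nabla B|\le C|x|^{s/2}$ on $\overline O$. Hence $\zeta^2f$, $\zeta B$ and their first derivatives are bounded *uniformly in $\delta$*. The derivatives of order at most four of these coefficients, of $\zeta^2q$, and of $\kappa$ are bounded on $\overline O$ by $\delta^{-C}$.

Each derivative $\partial_x^\alpha Z_t$ solves a linear stochastic equation. Its homogeneous part involves only first derivatives of the coefficients. Its forcing consists of higher derivatives of the coefficients times products of lower derivatives of $Z$. Itô's formula, Gronwall's inequality and induction on $|\alpha|$ give, for each fixed $j\ge2$,

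$$
\mathbb E|\partial_x^\alpha Z_t|^j\le\delta^{-C}e^{Ct},\qquad 1\le|\alpha|\le3 .
$$

Differentiating under the expectation and using $\widetilde D\le1$ proves statement 4. The functions also satisfy the backward equation

$$
\partial_tv_\pm=-\zeta^2\mathcal Av_\pm+\kappa(\psi-v_\pm). \tag{4.2}
$$

Neither the differentiation nor (4.2) requires ellipticity [13, Ch. 2].

*Differential inequalities.* Itô's formula gives

$$
\partial_tv_\pm(t,x)=\mathbb E\Big[\widetilde D_t\big(-\zeta^2\mathcal Ah_\pm+\kappa(\psi-h_\pm)\big)(Z_t)\Big].
$$

By (4.1), $\pm\partial_tv_\pm\le0$. On $\Omega\cap\{|x|>\sqrt\delta\}$ we have $\kappa=0$ and $\zeta>0$, so (4.2) gives $\pm\mathcal Av_\pm\ge0$ there. For $|x|\le\sqrt\delta$ the process is constant and $\widetilde D=1$, so $v_\pm=h_\pm$. This proves statement 1.

*The gap.* We have $v_+(t,x)-v_-(t,x)=2w(t)$, where $w(t)=\mathbb E[\widetilde D_tW(Z_t)]$. Choose $C_0$ such that $W\le C_0\delta$ for $|x|\le2\sqrt\delta$, and let $\Gamma(r)=\max\{r-C_0\delta,0\}^{k+1}$. We claim that

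$$
\zeta^2\mathcal AW+\kappa W\ge c\,\Gamma(W)\quad\text{on }\overline O .
$$

Both terms on the left are nonnegative, and there are three cases.

- If $|x|\le2\sqrt\delta$, the right side is zero.
- If $|x|>2\sqrt\delta$ and $\chi=1$, then $\zeta^2\mathcal AW\ge c|x|^{2k+2}\ge cW^{k+1}$.
- If $\chi<1$, then $\kappa\ge c$, and $\kappa W\ge cW^{k+1}$ because $W$ is bounded.

Since $\Gamma$ is convex with $\Gamma(0)=0$, Itô's formula and Jensen's inequality give

$$
w'\le-c\,\mathbb E[\widetilde D_t\Gamma(W(Z_t))]\le-c\,\mathbb E[\Gamma(\widetilde D_tW(Z_t))]\le-c\,\Gamma(w).
$$

Thus $w(T)\le C_0\delta+CT^{-1/k}$ if $k\ge1$, and $w(T)\le C_0\delta+Ce^{-cT}$ if $k=0$. This proves statement 2.

*Boundary values.* Fix $x\in\partial\Omega$ and put $t_0=\delta^{12}$. The definition of $v_\pm$ gives

$$
v_\pm(T,x)-\psi=\mathbb E\big[\widetilde D_T(h_\pm(Z_T)-\psi)\big]-\psi\,\mathbb E\int_0^T\widetilde D_r(\zeta^2q)(Z_r)\,dr .
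$$

Here $\zeta^2q\le C$, and the integral over $[t_0,T]$ is at most $\widetilde D_{t_0}$. Therefore $|v_\pm(T,x)-\psi|\le Ct_0+C\,\mathbb E\widetilde D_{t_0}$.

Write $g(Z_t)=\sigma\tilde\omega_t+R_t$, where $\sigma\tilde\omega_t=(\zeta B^T\nabla g)(x)\cdot\omega_t$ and $\tilde\omega$ is a scalar standard Brownian motion. Transversality gives $\sigma\ge c$. The uniform bounds on the coefficients and their first derivatives give $\mathbb E|R_t|\le Ct$ for $t\le1$. Within $[0,t_0]$, the following estimates hold.

- By the arcsine law, the time during which $\tilde\omega_t<0$ is at least $3\delta^{14}$, except with probability $C\delta$.
- The expected time during which $|\sigma\tilde\omega_t|\le2\delta^9$ is at most $C\delta^9\sqrt{t_0}=C\delta^{15}$.
- The expected time during which $|R_t|>\delta^9$ is at most $Ct_0^2\delta^{-9}=C\delta^{15}$.

Each of the last two times exceeds $\delta^{14}$ with probability at most $C\delta$. So, with probability at least $1-C\delta$, we have $g(Z_t)\le-\delta^9$ for a total time of at least $\delta^{14}$. On this event $\int_0^{t_0}\kappa(Z_t)dt\ge\delta^{-60+45+14}=1/\delta$. Hence $\mathbb E\widetilde D_{t_0}\le C\delta$, which proves statement 3. ∎

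### 4.2. Convergence of the SOS Hierarchy

Every residual $\mathcal A\Psi$ vanishes at the origin, so Theorem 2.1 does not apply to it directly. We arrange for the residual to be a low-degree element of $P$ times a strictly positive polynomial.

**Theorem 4.2.** *Let a problem of type $(s,k)$ satisfy Assumption 3.2. For all large $d$,*

$$
\epsilon_d\le C(\log d)^{-1/k}\quad\text{if }k\ge1,\qquad \epsilon_d\le Cd^{-c}\quad\text{if }k=0 .
$$

*Proof.* Take $v_\pm$ from Lemma 4.1 and put

$$
F_\pm=v_\pm\pm C_1\delta W,\qquad H_\pm=h_\pm\pm C_1\delta W,\qquad S_\pm=\pm\mathcal AH_\pm .
$$

Since $W\ge1-\psi$ on $\partial\Omega$, a large constant $C_1\ge1$ ensures

$$
\begin{gathered}
\delta\le\pm(F_\pm-\psi)\le C\delta\quad\text{on }\partial\Omega,\\
\pm\mathcal AF_\pm\ge\delta q,\qquad |F_+-F_-|\le C\delta\quad\text{on }\Omega .
\end{gathered} \tag{4.3}
$$

Each $S_\pm$ is a nonnegative combination of $q$ and $\mathcal AW-q$. It therefore lies in $P_{d_0}$, with $d_0$ independent of $\delta$. Its coefficients are bounded, it vanishes at the origin, and it is at least $q/2$ on $\overline O$.

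Fix a sign and omit the subscript. The product rule gives

$$
\mathcal A(S^3e)=S\,\mathcal De
$$

for every $C^2$ function $e$, where $\mathcal D$ is a second order operator with polynomial coefficients of bounded degree and size.

Define $G=\chi(F-H)/S^3$, extended by zero at the origin and outside $O$. It vanishes for $|x|\le\sqrt\delta$, and $S\ge c\delta^{m/2}$ on the rest of $O$. Hence $\|G\|_{C^3}\le e^{CT}$. Theorem 2.2 supplies a polynomial $p$ of degree at most $e^{CT}$ with $\|p-G\|_{C^2(K)}\le\delta^{m+2}$. Set

$$
\Psi=H+S^3p,\qquad\text{so that}\qquad \pm\mathcal A\Psi=S\,(1\pm\mathcal Dp),\qquad \Psi(0)=1 .
$$

For $|x|\le\sqrt\delta$ we have $1\pm\mathcal DG=1$. On the rest of $\Omega$, (4.3) gives

$$
1\pm\mathcal DG=\frac{\pm\mathcal AF}{S}\ge\frac{\delta q}{S}\ge c\delta^{1+m/2}.
$$

For small $\delta$, it follows that $1\pm\mathcal Dp\ge c\delta^{1+m/2}$ on $\Omega$. The degree of this polynomial and its supremum on $K$ are at most $e^{CT}$. By Theorem 2.1 it has a certificate of degree at most $e^{CT}$. Multiplying by the certificate of $S$ gives one for $\pm\mathcal A\Psi$.

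Take $\Psi_l=\Psi_-$ and $\Psi_u=\Psi_+$. We have $|\Psi_\pm-F_\pm|\le C\delta^{m+2}$ on $\Omega$. By (4.3), the three boundary polynomials in (3.1) are at least $\delta/2$ on $\partial\Omega$. Also $\epsilon-(\Psi_u-\Psi_l)\ge\delta$ on $\Omega$ for a suitable $\epsilon=C\delta$. Theorem 2.1 certifies these four inequalities in degree $e^{CT}$.

Thus $\epsilon_d\le C\delta$ whenever $d\ge e^{CT}$. Solving for $\delta$ proves both bounds. ∎

In particular, $\Psi^*$ is a uniform limit of polynomials and is therefore continuous.

### 4.3. Bound on the Total Trajectory Cost

We now translate the rate into a statement about controllers, for comparison with the lower bound of Section 5.3.

**Corollary 4.3.** *In Theorem 4.2, suppose that $k\ge1$ and $\eta=\min_\Omega\Psi^*>0$. For large $d$, take any feasible point of (3.1) with $\epsilon\le C(\log d)^{-1/k}$. Then $V_u=-\log\Psi_l$ is an SCLF. Its feedback $u=B^T\nabla\log\Psi_l$ has Lipschitz constant at most $Cd^4$ and satisfies $\mathcal R(u)\le C(\log d)^{-2/k}$.*

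*Proof.* For large $d$ we have $\eta/2\le\Psi_l\le1$. The smooth domain $\Omega$ is a union of closed balls of a fixed radius. Markov's inequality for polynomials, applied twice on these balls, gives the Lipschitz bound.

Let $\mathcal L^u=\mathcal L+(Bu)^T\nabla$ and $r=-\mathcal A\Psi_l/\Psi_l\ge0$. Direct calculation gives

$$
\mathcal L^uV_u=-q-\tfrac12|u|^2-r .
$$

Also $V_u(0)=0$, and $V_u\ge V^*>0$ away from the origin. So $V_u$ is an SCLF, without any use of (3.2).

Let $\Phi$ be the lower function of any other feasible point. Put $h=\Phi/\Psi_l$ and $\theta=(1+2\epsilon/\eta)^{-1}$. Since $\Phi\le\Psi^*\le\Psi_l+\epsilon$, we have $\theta h\le1$. Doob's transform identity gives

$$
\mathcal L^uh=\frac{\mathcal L\Phi-h\mathcal L\Psi_l}{\Psi_l}\ge-rh .
$$

Hence $\mathcal V=V_u-\theta(h-1)$ satisfies $\mathcal L^u\mathcal V\le-q-\frac12|u|^2$. In closed loop,

$$
\mathbb E\left[\int_0^{t\wedge\tau}\big(q+\tfrac12|u|^2\big)dt'+\mathcal V(X_{t\wedge\tau})\right]\le\mathcal V(x).
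$$

By Theorem 4.2 we may let $\Phi\to\Psi^*$ uniformly. The inequality then holds with $h=\Psi^*/\Psi_l\in[1,1/\theta]$, for which

$$
0\le\mathcal V-V^*=\log h-\theta(h-1)\le(1-\theta)(h-1)\le(2\epsilon/\eta)^2 .
$$

In particular, $\mathcal V(X_{t\wedge\tau})\ge\phi\mathbf 1_{\tau\le t}$. Letting $t\to\infty$ gives $J(x,u)\le\mathcal V(x)$, and the cost bound follows. ∎

## 5. A Planar Example

Fix an even $s\ge2$ and an integer $k\ge1$. Put $\ell=2k+2$ and $m=s+\ell$. On the unit disc, with $g=1-x^2-y^2$ and any $\psi\in(0,1)$, consider

$$
\begin{aligned}
dx&=-2x^{m-1}dt+x^{m/2}(u_1\,dt+d\omega_1),\\
dy&=(x^s-my^s)\,y\,dt+y^{s/2+1}(u_2\,dt+d\omega_2),
\end{aligned}
\qquad q=x^m+y^m. \tag{5.1}
$$

The state $x$ stays at size $a$ for a time of order $a^{2-m}$. During that time, a small $y$ grows at a rate of order $a^s$. An initial displacement of size $\exp(-ca^{-2k})$ in $y$ can therefore change the cost by order $a^2$. The following subsections make this precise.

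### 5.1. Feasibility

**Proposition 5.1.** *Problem (5.1) has type $(s,k)$ and satisfies Assumption 3.2. It is feasible even with the constraints (3.2). Moreover, $\Psi^*>0$ and $\Psi^*\ge1-C(x^2+y^2)$ on $\Omega$.*

*Proof.* The type condition is immediate, $q$ is SOS, and $B^T\nabla g=-2(x^{m/2+1},y^{s/2+2})$ is nonzero on the circle.

We have $\mathcal Lx^2=-3x^m$ and $\mathcal Lx^4=-2x^{m+2}$. For even $j$ with $2\le j\le m$, the bound $x^sy^j\le x^{s+j}+y^{s+j}$ gives

$$
\mathcal L(y^j/j)=x^sy^j-\Big(m-\frac{j-1}2\Big)y^{s+j}\le x^{s+j}-y^{s+j}.
$$

Consequently, $U=x^2+y^\ell/\ell$ and $\widetilde U=x^4+y^{\ell+2}/(\ell+2)$ satisfy

$$
\mathcal LU\le-q,\qquad\mathcal L\widetilde U\le0\qquad\text{on }\mathbb R^2. \tag{5.2}
$$

The polynomial $-\mathcal LU-q$ is a nonnegative binary form, so it is SOS.

Let $\Theta=1-U/2$, which takes values in $[1/2,1]$ on $\Omega$. Choose $N\ge3$ so that $\Theta^N<\psi$ on the circle, and take $\Psi_l=\Theta^N$, $\Psi_u=1$ and $\epsilon=1$. Then

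$$
\begin{aligned}
-\mathcal A\Psi_l={}&\tfrac N2\Theta^{N-1}(-\mathcal LU-q)+\big(\tfrac N2-\Theta\big)\Theta^{N-1}q\\
&+\tfrac{N(N-1)}8\Theta^{N-2}|B^T\nabla U|^2 .
\end{aligned}
$$

Every factor is SOS or strictly positive on $\Omega$, so the sum lies in $P$. Also $\mathcal A\Psi_u=q\in P$. The other four memberships in (3.1) follow from strict positivity and Theorem 2.1.

The derivatives $-\partial_x\Psi_l=x\cdot N\Theta^{N-1}$ and $-\partial_y\Psi_l=y\cdot\frac N2y^{2k}\Theta^{N-1}$ certify (3.2). Finally, $\Psi^*\ge\Theta^N$ gives the last two claims. ∎

### 5.2. Lower Bound on the Approximation Error

Let $(X,Y)$ be the uncontrolled process from $(a,b)$, with $a,b>0$ small. With the same noise, the process from $(a,0)$ is $(X,0)$.

The equation for $X$ is autonomous. Since $\mathcal Lx^2=-3x^m$, it has a global solution, and $\mathbb E\int_0^\infty X_t^m\,dt\le a^2/3$. The rescaled process $\xi_t=X_{a^{2-m}t}/a$ solves the same equation from $1$, so its law does not depend on $a$.

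The coordinate $Y$ stays positive. For $t<\tau$, Itô's formula gives

$$
\log Y_t=\log b+\int_0^tX_r^s\,dr-\big(m+\tfrac12\big)I_t+M_t, \tag{5.3}
$$

where $M_t=\int_0^tY_r^{s/2}d\omega_{2,r}$ has quadratic variation $I_t=\int_0^tY_r^s\,dr$. For either sign and any $L>0$, the exponential martingale inequality states that

$$
\mathbb P\Big(\sup_{t<\tau}\big(\pm M_t-\tfrac12I_t\big)\ge L\Big)\le e^{-L}. \tag{5.4}
$$

**Lemma 5.2.** *There are $\gamma,c_0>0$ such that, for all small $a>0$ and $b=\exp(-\gamma a^{-2k})$,*

$$
\Psi^*(a,0)-\Psi^*(a,b)\ge c_0a^2 .
$$

*Proof.* Choose $t_0>0$ so that $\xi\ge1/2$ throughout $[0,t_0]$ with probability at least $0.9$. Set $T=t_0a^{2-m}$ and $\gamma=2^{-s-1}t_0$. For small $a$ we have $b\le a$, and (5.2) gives

$$
\mathbb P(\tau<\infty)\le C\widetilde U(a,b)\le Ca^4 .
$$

Together with (5.4) and the bound on $\mathbb E\int X^m$, this shows that the following hold simultaneously with probability at least $1/2$:

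$$
\tau=\infty,\qquad \min_{[0,T]}X\ge\frac a2,\qquad \int_0^\infty X^m\,dt\le1,\qquad -M_T\le\tfrac12I_T+3 .
$$

On this event, $\log Y_T\le0$ and $\int_0^TX^s\,dt\ge2\gamma a^{-2k}$. Equation (5.3) yields $(m+1)I_T\ge\gamma a^{-2k}-3$, so $I_T/T\ge ca^s$. By Jensen's inequality,

$$
\int_0^TY^m\,dt\ge T(I_T/T)^{m/s}\ge cTa^m\ge ca^2 .
$$

Now compare the two random payoffs in (2.2). On $\{\tau=\infty\}$ neither process exits, and the difference of the payoffs is

$$
e^{-\int_0^\infty X^m dt}\Big(1-e^{-\int_0^\infty Y^mdt}\Big)\ge0 .
$$

It is at least $ca^2$ on the event above. On $\{\tau<\infty\}$ the difference is at least $-1$. Its expectation is therefore at least $ca^2-Ca^4$. ∎

**Theorem 5.3.** *For problem (5.1) and all large $d$,*

$$
\epsilon_d\asymp\inf_{\deg p\le d}\|p-\Psi^*\|_\infty\asymp(\log d)^{-1/k}.
$$

*Moreover, every feasible $\Psi_l$ that is nonnegative on $\Omega$ satisfies $(\Psi^*-\Psi_l)(\tfrac12,0)\ge c(\log d)^{-1/k}$.*

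*Proof.* The infimum is at most $\epsilon_d$ by Proposition 3.1, and Theorem 4.2 gives the upper bound.

For the lower bound, choose $a$ in Lemma 5.2 so that $b=d^{-3}$. Then $a^2\asymp(\log d)^{-1/k}$. It suffices to consider $p$ with $\|p\|_\infty\le2$. Markov's inequality for polynomials on the segment $\{a\}\times[-\frac12,\frac12]$ gives

$$
|p(a,0)-p(a,b)|\le4d^2b=4/d .
$$

Hence $2\|p-\Psi^*\|_\infty\ge c_0a^2-4/d\ge ca^2$.

For the last claim, put $e=\Psi^*-\Psi_l\ge0$. The same estimate gives $e(a,0)\ge e(a,0)-e(a,b)\ge ca^2$. Start the uncontrolled process at $(\frac12,0)$. Because $\mathcal Lx^2=-3x^m$, it exits with probability at most $1/4$, and $\int_0^\infty X^m\,dt>1$ with probability at most $1/12$. When neither happens, it reaches $(a,0)$ with $D_t\ge\exp(-1)$. Stopping the nonnegative supermartingale $D_{t\wedge\tau}\,e(X_{t\wedge\tau},0)$ at that time gives $e(\frac12,0)\ge c\,e(a,0)$. ∎

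Thus the SOS restriction costs only a constant factor in the error for this problem. The slow convergence is also visible in the certified cost from one fixed initial state.

### 5.3. Lower Bound for Arbitrary Lipschitz Controllers

A poor bound on the cost does not by itself imply a poor controller. To bound the actual cost, we compare path distributions. Along an uncontrolled trajectory $Z$ of (5.1), define for $t\le\tau$

$$
\mathcal E_t=\exp\left(\int_0^tu(Z_r)\cdot d\omega_r-\frac12\int_0^t|u(Z_r)|^2dr\right),\qquad
\rho_t=\frac{D_t\Psi^*(Z_t)}{\Psi^*(Z_0)} .
$$

Stopped at $\tau$, both are continuous martingales of mean one.

**Lemma 5.4.** *For every Lipschitz feedback $u$ and every bounded stopping time $\sigma\le\tau$,*

$$
\mathbb E|\mathcal E_\sigma-\rho_\sigma|\le\sqrt{2\mathcal R(u)} .
$$

*Proof.* We may assume that $\mathcal R(u)<\infty$. By Girsanov's theorem, $\mathcal E_{t\wedge\tau}$ is the density of the closed-loop law up to time $t\wedge\tau$. Writing $\mathbb E^u$ for expectation under that law,

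$$
\begin{aligned}
\mathbb E^u\log\frac{\mathcal E_{t\wedge\tau}}{\rho_{t\wedge\tau}}
&=\mathbb E^u\left[\int_0^{t\wedge\tau}\big(q+\tfrac12|u|^2\big)dr+V^*(Z_{t\wedge\tau})\right]-V^*(Z_0)\\
&\le\mathcal R(u)+\mathbb E^u[V^*(Z_t)\mathbf 1_{\tau>t}].
\end{aligned}
$$

Since the cost is finite, $\mathbb E^u[q(Z_t)\mathbf 1_{\tau>t}]\to0$ along some sequence $t\to\infty$. The function $V^*$ is continuous and vanishes at the origin, and $q$ is positive definite. So the last term above also tends to zero along that sequence.

By Pinsker's inequality, the left side is at least $\frac12(\mathbb E|\mathcal E_{t\wedge\tau}-\rho_{t\wedge\tau}|)^2$. Once $t$ exceeds the bound on $\sigma$, conditioning at $\sigma$ can only decrease this $L^1$ distance. ∎

**Theorem 5.5.** *For problem (5.1) and all large $\Lambda$,*

$$
\inf\{\mathcal R(u):u\text{ is }\Lambda\text{-Lipschitz on }\Omega\}\asymp(\log\Lambda)^{-2/k}.
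$$

*Proof.* Corollary 4.3 with $d=\lfloor c\Lambda^{1/4}\rfloor$ gives the upper bound.

For the lower bound, choose $a$ in Lemma 5.2 so that $b=\Lambda^{-4}$. Then $a^2\asymp(\log\Lambda)^{-1/k}$, and $b$ tends to zero faster than every power of $a$. Use superscripts $0$ and $1$ for the coupled uncontrolled trajectories $(X,0)$ and $(X,Y)$ from $(a,0)$ and $(a,b)$.

Fix a small $\beta\in(0,1)$, to be chosen below. Put $t_1=2^{-s-2}\gamma$ and $T_1=t_1a^{2-m}$, and let

$$
\sigma=T_1\wedge\inf\{t:X_t\notin(\beta a,2a)\ \text{ or }\ Y_t\ge\sqrt b\}.
$$

Neither trajectory exits by time $\sigma$.

*The feedback produces nearly equal laws.* Up to time $\sigma$, we have $|u(X,Y)-u(X,0)|\le\Lambda\sqrt b$. By Girsanov's theorem, the relative entropy between the densities $\mathcal E^0_\sigma$ and $\mathcal E_\sigma^1$ is at most $\Lambda^2bT_1/2$. Pinsker's inequality and Lemma 5.4 give

$$
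\mathbb E|\rho^1_\sigma-\rho^0_\sigma|\le2\sqrt{2\mathcal R(u)}+\Lambda\sqrt{bT_1}=2\sqrt{2\mathcal R(u)}+o(a^2). \tag{5.5}
$$

*The optimal laws differ.* The diffusion $\xi$ is nondegenerate on $[\beta,2]$. It therefore reaches $\beta$ before reaching $2$, and before time $t_1$, with a probability $\pi_\beta>0$ that does not depend on $a$.

We also have $\int_0^\sigma X^s\,dt\le\frac14\log(1/b)$. By (5.3) and (5.4), $Y$ reaches $\sqrt b$ by time $\sigma$ with probability at most $b^{1/4}$. Hence $\mathbb P(X_\sigma=\beta a)\ge\pi_\beta/2$ for small $a$.

On this event, Proposition 5.1, Lemma 5.2 and $\Psi^*\le1$ give

$$
\begin{aligned}
\frac{\rho_\sigma^1}{\rho_\sigma^0}
&=e^{-\int_0^\sigma Y^mdt}\cdot\frac{\Psi^*(\beta a,Y_\sigma)}{\Psi^*(\beta a,0)}\cdot\frac{\Psi^*(a,0)}{\Psi^*(a,b)}\\
&\ge(1-bT_1)(1-C\beta^2a^2-Cb)(1+c_0a^2).
\end{aligned}
$$

The constant $C$ does not depend on $\beta$. Choose $\beta$ with $C\beta^2\le c_0/4$. For small $a$, the ratio is then at least $1+c_0a^2/2$. In addition,

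$$
\rho^0_\sigma\ge e^{-(2a)^mT_1}(1-Ca^2)\ge\tfrac12 .
$$

Thus $\mathbb E|\rho^1_\sigma-\rho^0_\sigma|\ge ca^2$. Comparing with (5.5) gives $\mathcal R(u)\ge ca^4$. ∎

By Markov's inequality, the lower bound covers every polynomial feedback of degree $d$ whose magnitude on the disc is bounded by a fixed power of $d$. None of these has worst-case excess cost of smaller order than the controller of Corollary 4.3.

### 5.4. Effect of the Monotonicity Constraints

The same example shows that Theorem 4.2 fails if (3.2) is retained.

**Proposition 5.6.** *There is $\mu<1$ such that, for problem (5.1) with $\psi\in(\mu,1)$, every feasible point of (3.1) satisfying (3.2) has $\epsilon\ge\psi-\mu$, at every degree.*

*Proof.* Let $\mu=\mathbb ED_\tau$ for the uncontrolled process from $(\frac12,0)$. This number is less than one and does not depend on $\psi$. By (3.2) and Proposition 3.1,

$$
\Psi_l(1,0)\le\Psi_l(\tfrac12,0)\le\Psi^*(\tfrac12,0)\le\mu ,
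$$

whereas $\Psi_u(1,0)\ge\psi$. ∎

The proof uses only pointwise inequalities. The obstruction therefore persists if the SOS constraints are replaced by nonnegativity.

## 6. Conclusion

Under Assumption 3.2, the hierarchy of [14] converges once its monotonicity constraints are removed. For every even $s\ge2$ and every $k\ge1$, its worst-case gap on problems of type $(s,k)$ has order $(\log d)^{-1/k}$, with constants depending on the problem. On the extremal examples, unrestricted polynomials do not improve the order of the error. Other feedbacks with Lipschitz constant polynomial in $d$ do not improve the order of the worst-case excess cost.

Some cases remain open. For $s=0$ we have not determined the optimal exponent. When $k\ge2$, the example of type $(2,k-1)$ also has type $(0,k)$, which places that exponent between $1/k$ and $1/(k-1)$. Our upper bound does not cover domains with corners. Our lower bounds do not concern errors averaged over the domain, which may decay faster.

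## References

[1] A. A. Ahmadi, M. Krstic, and P. A. Parrilo, *A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function*, IEEE CDC-ECC, 2011.

[2] T. Bagby, L. Bos, and N. Levenberg, *Multivariate simultaneous approximation*, Constr. Approx. 18 (2002).

[3] L. Baldi and B. Mourrain, *On the effective Putinar's Positivstellensatz and moment approximation*, Math. Program. 200 (2023); arXiv:2111.11258.

[4] N. Berglund and B. Gentz, *Pathwise description of dynamic pitchfork bifurcations with additive noise*, Probab. Theory Related Fields 122 (2002).

[5] M. Boué and P. Dupuis, *A variational representation for certain functionals of Brownian motion*, Ann. Probab. 26 (1998).

[6] W. H. Fleming, *Exit probabilities and optimal stochastic control*, Appl. Math. Optim. 4 (1978).

[7] D. Henrion, M. Junca, and M. Velasco, *Moment-SOS hierarchy and exit time of stochastic processes*, arXiv:2101.06009.

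[8] D. Henrion and M. Safey El Din, *Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization*, arXiv:2609.20544.

[9] M. B. Horowitz and J. W. Burdick, *Semidefinite relaxations for stochastic optimal control policies*, arXiv:1402.2763.

[10] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991. (General reference for Girsanov's theorem, the arcsine law and the martingale inequalities.)

[11] H. J. Kappen, *Linear theory for control of nonlinear stochastic systems*, Phys. Rev. Lett. 95 (2005).

[12] M. Korda, D. Henrion, and C. N. Jones, *Convergence rates of moment-sum-of-squares hierarchies for optimal control problems*, Systems Control Lett. 100 (2017); arXiv:1609.02762.

[13] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[14] Y. P. Leong, M. B. Horowitz, and J. W. Burdick, *Linearly solvable stochastic control Lyapunov functions*, SIAM J. Control Optim. 54 (2016); arXiv:1410.0405.

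[15] M. M. Peet, *Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions*, IEEE Trans. Automat. Control 54 (2009).

[16] M. M. Peet and A. Papachristodoulou, *A converse sum of squares Lyapunov result with a degree bound*, IEEE Trans. Automat. Control 57 (2012).

[17] D. H. Sattinger, *Monotone methods in nonlinear elliptic and parabolic boundary value problems*, Indiana Univ. Math. J. 21 (1972).

[18] C. Schlosser and M. Tacchi, *Specialized effective Positivstellensätze for improved convergence rates of the moment-SOS hierarchy*, arXiv:2403.05934.

[19] C. Schlosser, M. Tacchi, and A. Lazarev, *Convergence rates for the moment-SoS hierarchy*, arXiv:2402.00436.

[20] K. Schmüdgen, *The K-moment problem for compact semi-algebraic sets*, Math. Ann. 289 (1991).

[21] G. Stengle, *Complexity estimates for the Schmüdgen Positivstellensatz*, J. Complexity 12 (1996).

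[22] E. Todorov, *Efficient computation of optimal actions*, Proc. Natl. Acad. Sci. USA 106 (2009).

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[24] Y. Zhao, T. Zhao, and T. Gan, *Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity*, arXiv:2612.03890.
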